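# The Shape of the Boundedly Rational User Equilibrium Set: Additive versus Multiplicative Indifference Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines which homotopy types the set of boundedly rational user equilibria (BRUE) can have. We consider static assignment with fixed demand and separable, continuous, strictly increasing latencies. Travelers accept a route that is at most $\epsilon+\eta\lambda$ slower than the shortest travel time $\lambda$. If $\eta<m^{-1-m/2}$ in a network with $m$ links, in particular if the band is additive, the set of BRUE link flows is contractible. In contrast, for every $\epsilon\ge0$ and $\eta>0$, each nonempty finite simplicial complex is homotopy equivalent to the BRUE set of an acyclic single-commodity network with affine latencies. For a fixed complex, $O(\log(1/\eta))$ links suffice as $\eta\to0$. This is optimal up to a factor $O(\log\log(1/\eta))$ unless the complex is contractible. For fixed rational $\epsilon\ge 0$ and $\eta>0$, with affine latencies and an explicit path list, it is PSPACE-complete to decide whether a given BRUE can be moved continuously through BRUE flows to a best-performing one.

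# 1 Introduction

A road authority can seldom replace one traffic state by another overnight. It has to shift traffic gradually, and travelers go along only while their routes remain acceptable. Whether a desirable state can be reached thus depends on the shape of the set of all acceptable states.

### Bounded Rationality

In a *boundedly rational user equilibrium* (BRUE), each used route is within an *indifference band* of the fastest one (Mahmassani and Chang, 1987). The band may be additive (five minutes) or multiplicative (five percent). The multiplicative version is the approximate Nash flow of Roughgarden and Tardos (2002).

For additive bands, Lou et al. (2010) observed that the BRUE set need not be convex, and Di et al. (2013) described it by perturbed equilibrium problems. Di et al. (2015) considered its connectedness under affine latencies, and Han et al. (2015) constructed connected subsets in a dynamic model. The closest result to ours is due to Eikenbroek (2016, Theorem 8.3.1), who proved that the additive BRUE set is connected for convex, strictly increasing latencies. That thesis leaves the choice between the two bands open (Remark 4.1.1). It also proposes to study steering from a given BRUE to the *Best-case BRUE*, the one with least total travel time (Section 11.2).

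Work on multiplicative bands has concentrated on costs. Christodoulou et al. (2011), Kleer and Schäfer (2017) and Cheng and Jiang (2026) bounded the total travel time of approximate equilibria. Basu et al. (2017) showed that finding a best one is NP-hard. Universality theorems are known for Nash equilibria of finite games (Datta, 2003; Balkenborg and Vermeulen, 2014), but exact Wardrop equilibria form a convex set.

Two points emerge from this literature:

- Connectedness leaves open whether the additive BRUE set can have holes.
- To our knowledge, it has not been asked whether the type of band affects the topology of the BRUE set.

### Research Objective

We address the following question:

> *Which homotopy types can the BRUE set have, and how does the answer depend on the type of indifference band?*

We use the band $\epsilon+\eta\lambda$, where $\lambda$ is the shortest travel time, and assume separable, continuous and strictly increasing latencies. Our answer has three parts.

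1. If $\eta<m^{-1-m/2}$, where $m$ is the number of links, the set of BRUE link flows is contractible (Theorem 3.2.1). So is the set of path flows if the latencies are affine, or if the band is additive and positive (Theorem 3.2.2).
2. For every $\eta>0$, the homotopy type of any nonempty finite simplicial complex occurs with one commodity and affine latencies. The number of links depends only logarithmically on $1/\eta$ (Theorem 4.3.1).
3. Under affine latencies, continuous steering to a Best-case BRUE is always possible if $\eta=0$. For each fixed rational band with $\eta>0$, deciding whether it is possible is PSPACE-complete, with the paths listed in the input (Theorem 5.1.1).

### Approach

For the first part we combine the parametrization of Di et al. (2013) with a sensitivity bound that is independent of the latencies. This bound is a nonlinear analogue of the bound on scaled projections of Stewart (1989).

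The other parts rest on a feedback effect: traffic on long routes can raise $\lambda$, which widens the band and keeps those routes acceptable. We build a network that doubles this effect at each level. Geometric growth also drives the two-commodity networks of Lin et al. (2011). We use the feedback to confine traffic to the solution space of a Boolean formula. The cubical view of this space, its universality and its treatment by Smale's theorem appear in Schnider and Weber (2023). Hardness of its connectivity problem is due to Gopalan et al. (2009).

### Outline

Chapter 2 sets up the model. Chapter 3 proves contractibility, Chapter 4 universality and Chapter 5 hardness of steering. Chapter 6 concludes.

# 2 Formal Problem Description

## 2.1 Notation & Equilibrium Conditions

Let $G=(V,E)$ be a directed network with $m$ links. Commodity $k\in\mathcal K$ has demand $d_k>0$ and a nonempty set $\mathcal P_k$ consisting of all simple paths from its origin to its destination. Let $\mathcal P$ be the disjoint union of these sets. The feasible path flows form the polytope
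$$\mathcal F_0=\Big\{f\in\mathbb R_+^{\mathcal P}\ \Big|\ \sum_{p\in\mathcal P_k}f_p=d_k\text{ for all }k\Big\}.$$
The link flow is $x=\Gamma f$, with $\Gamma$ the link-path incidence matrix. Path $p$ costs $c_p=\sum_{e\in p}l_e(x_e)$, and $\lambda_k=\min_{p\in\mathcal P_k}c_p$. We regard both as functions of $f$ or of $x$, as convenient.

**Assumption 1.** *Each latency $l_e$ is non-negative, continuous and strictly increasing.*

**Assumption 2 (Affine latencies).** *$l_e(x_e)=a_ex_e+b_e$ with $a_e>0$ and $b_e\ge0$.*

**Definition 2.1.1 (BRUE).** *Let $\epsilon,\eta\in\mathbb R_+^{\mathcal K}$. A path $p\in\mathcal P_k$ is acceptable at $f$ if*
$$c_p(f)\le(1+\eta_k)\lambda_k(f)+\epsilon_k .$$
*The BRUE set $\mathcal F(\epsilon,\eta)$ consists of all $f\in\mathcal F_0$ that use only acceptable paths. Its image under $\Gamma$ is $\mathcal F^x(\epsilon,\eta)$.*

The band is additive if $\eta=0$ and multiplicative if $\epsilon=0$. A flow in $\mathcal F(0,0)$ is a *perfectly rational user equilibrium* (PRUE). A Best-case BRUE minimizes $\sum_pf_pc_p(f)$ over $\mathcal F(\epsilon,\eta)$.

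## 2.2 Topology

A *compact polyhedron* is a finite union of polytopes. We write $\simeq$ for homotopy equivalence and use three classical facts.

- **(T1)** A continuous surjection between compact polyhedra whose fibers are contractible polyhedra is a homotopy equivalence (Smale, 1957, combined with Whitehead's theorem).
- **(T2)** A finite union of polytopes is homotopy equivalent to its *nerve*, the simplicial complex of all subfamilies with a common point (Björner, 1995).
- **(T3)** If $U$ and $L$ are compact polyhedra, and $U$ and $U\cap L$ are contractible, then $L$ is a deformation retract of $U\cup L$. Indeed, $U$ deformation retracts onto $U\cap L$ (Hatcher, 2002, Corollary 0.20).

## 2.3 Branches

In this section the latencies are affine, and zero slopes are allowed. Define the *slacks*
$$\sigma_{pq}(f)=(1+\eta_k)c_q(f)+\epsilon_k-c_p(f),\qquad p,q\in\mathcal P_k .$$
Path $p$ is acceptable if and only if $\sigma_{pq}(f)\ge0$ for all $q\in\mathcal P_k$, which is a convex condition on $f$.

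As in Eikenbroek (2016, Section 5.5), the *branch* $\mathcal F_P$ of $P\subseteq\mathcal P$ consists of the feasible flows that vanish outside $P$ and at which all paths of $P$ are acceptable. The branches are polytopes, and their union is $\mathcal F(\epsilon,\eta)$.

**Lemma 2.3.1 (Path flows and link flows).** *For affine latencies, $\mathcal F(\epsilon,\eta)\simeq\mathcal F^x(\epsilon,\eta)$.*

*Proof.* The link flow determines which paths are acceptable. Each fiber of $\Gamma:\mathcal F(\epsilon,\eta)\to\mathcal F^x(\epsilon,\eta)$ is therefore a polytope, and (T1) applies. □

Our construction will contain links of constant latency, which the next lemma removes. Fix an affine single-commodity instance. A *$\gamma$-relaxation* is an affine instance with the same network and demand whose slacks satisfy $0\le\sigma'_{pq}-\sigma_{pq}\le\gamma$ on $\mathcal F_0$. Primes refer to the relaxation. Clearly $\mathcal F_P\subseteq\mathcal F'_P$.

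**Lemma 2.3.2 (Stability).** *Fix an affine single-commodity instance with BRUE set $\mathcal F$ and a polytope $Q\subseteq\mathcal F_0$. There is a $\gamma>0$ with the following properties.*

*(i) In every $\gamma$-relaxation, a family of branches has a common point, or a common point in $Q$, exactly when the original family has. Hence $\mathcal F'\simeq\mathcal F$, and two flows of $\mathcal F$ are joined by a curve in $\mathcal F'$ if and only if they are joined in $\mathcal F$.*

*(ii) If $\eta>0$, some $\gamma$-relaxation with the same band satisfies Assumption 2 and raises each path cost by an amount in $[0,1]$. It remains a $\gamma$-relaxation under small changes of its slopes, intercepts and band.*

*For rational data with listed paths, the relaxation in (ii) is computable in polynomial time.*

*Proof.* (i) An intersection of branches, with or without $Q$, is described by slack inequalities $\sigma_{pq}\ge0$ and by constraints that do not involve costs. Suppose it is empty. Either the latter constraints are infeasible by themselves, or there is a least $\gamma'>0$ for which replacing $\sigma_{pq}\ge0$ by $\sigma_{pq}\ge-\gamma'$ makes the system feasible. Take $\gamma$ below these finitely many values. Empty intersections then stay empty, and nonempty ones stay nonempty. The nerves coincide, so (T2) gives $\mathcal F'\simeq\mathcal F$. Two flows are joined by a curve exactly when they are joined by a chain of intersecting branches, which gives the last claim.

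(ii) Put $\zeta=\min\{\gamma,1\}/(2(1+\eta)^2)$. Add $\zeta$ to the latency of each link leaving the origin, and add $\eta\zeta/(2md)$ to every slope, where $d$ is the demand. Each path cost rises by an amount in $[\zeta,\zeta+\eta\zeta/2]$. Each slack thus rises by at least $\eta\zeta/2>0$ and at most $(1+\eta)^2\zeta<\gamma$. These strict bounds survive small changes.

Finally, each $\gamma'$ is the positive optimal value of a rational linear program of polynomial size. So $\gamma=2^{-\mathrm{poly}}$ suffices (Schrijver, 1986, Chapter 10). □

## 2.4 Illustrative Example

**Example 2.4.1 (A disconnected BRUE set).** *Send one unit from $O$ to $Z$ through the Braess network. Links $OA$ and $BZ$ have latency $x$, links $AZ$ and $OB$ have latency $0$, and link $AB$ has latency $1$. Let $\epsilon=0$ and $\eta=2$.*

*If route $OABZ$ carries flow $y$, it costs $2+y$, whereas $\lambda\le(1+y)/2$. This route is therefore acceptable only for $y=1$. The BRUE set consists of that isolated flow and a segment of flows with $y=0$. By Lemma 2.3.2, there are strictly increasing affine latencies with two components as well.*

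The long route in this example is acceptable only when everybody takes it. Chapter 4 produces this effect for arbitrarily small $\eta$.

# 3 Behavior of $\mathcal F(\epsilon,\eta)$ for Small $\eta$

Assumption 1 holds throughout this chapter.

## 3.1 The Lower-Level Problem

Let $z(x)=\sum_e\int_0^{x_e}l_e(\tau)\,d\tau$. For $\rho\in\mathbb R^{\mathcal P}$, let $\psi(\rho)$ be the solution set of
$$\min_{f\in\mathcal F_0}\ z(\Gamma f)-\rho^Tf .$$
This is the lower-level problem of Eikenbroek (2016, Chapter 8). It is convex, so $f\in\psi(\rho)$ if and only if every used path minimizes $c_p(f)-\rho_p$ within its commodity.

Since $z$ is strictly convex, all solutions have the same link flow $x(\rho)$. Limits of solutions are solutions and $\mathcal F_0$ is compact, so $x(\rho)$ is continuous. Writing $\operatorname{osc}_k(\rho)=\max_{p,q\in\mathcal P_k}(\rho_p-\rho_q)$, we obtain
$$f\in\psi(\rho),\ p\in\mathcal P_k,\ f_p>0\quad\Longrightarrow\quad c_p(f)\le\lambda_k(f)+\operatorname{osc}_k(\rho).\tag{3.1.1}$$

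**Lemma 3.1.1 (Latency-free sensitivity).** *If $\operatorname{osc}_k(\rho-\rho')\le\delta$ for all $k$, then*
$$|l_e(x_e(\rho))-l_e(x_e(\rho'))|\le m^{m/2}\delta\qquad\text{for all }e\in E.$$

*Proof.* Take $f\in\psi(\rho)$ and $f'\in\psi(\rho')$, and put $h=f-f'$ and $\xi=\Gamma h$. Call $(p,q)$ an *exchange* if both paths belong to one commodity and $h_p>0>h_q$. Let $Y_\delta\subseteq\mathbb R^E$ be defined by
$$\sum_{e\in p}y_e-\sum_{e\in q}y_e\le\delta\ \text{ for each exchange},\qquad y_e\ge0\text{ if }\xi_e\ge0,\qquad y_e\le0\text{ if }\xi_e\le0 .$$
For an exchange we have $f_p>0$ and $f'_q>0$, so
$$c_p(f)-\rho_p\le c_q(f)-\rho_q,\qquad c_q(f')-\rho'_q\le c_p(f')-\rho'_p .$$
Adding these inequalities and using monotonicity shows that $l(x(\rho))-l(x(\rho'))\in Y_\delta$.

The entries of $h$ sum to zero in each commodity. Hence $h$ is a non-negative combination of the unit vector differences $\mathbf 1_p-\mathbf 1_q$ over exchanges. Every $y\in Y_0$ thus has $y^T\xi\le0$, and the sign constraints force $y=0$. As $Y_0$ is its recession cone, $Y_\delta$ is a polytope.

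A vertex of $Y_\delta$ solves a nonsingular $m\times m$ system with coefficients in $\{0,\pm1\}$ and right-hand sides in $\{0,\delta\}$. By Cramer's rule and Hadamard's inequality, its entries are at most $m^{m/2}\delta$ in absolute value. □

## 3.2 Contractibility

**Theorem 3.2.1 ($\mathcal F^x(\epsilon,\eta)$ contractible).** *Let Assumption 1 hold, let $\epsilon\ge0$, and let $0\le\eta_k<m^{-1-m/2}$ for all $k$. Then $\mathcal F^x(\epsilon,\eta)$ is homeomorphic to a retract of a cube, and hence contractible. Under Assumption 2, $\mathcal F(\epsilon,\eta)$ is contractible too.*

*Proof.* For $\theta\in[0,1]^{\mathcal P}$ and $\mu\in\mathbb R_+^{\mathcal K}$, define
$$\rho_p(\theta,\mu)=\theta_p(\epsilon_k+\eta_k\mu_k)\quad(p\in\mathcal P_k),\qquad T_\theta(\mu)=\lambda\big(x(\rho(\theta,\mu))\big).$$
We have $\operatorname{osc}_k(\rho(\theta,\mu)-\rho(\theta,\mu'))\le\eta_k|\mu_k-\mu'_k|$. A path has at most $m$ links, so Lemma 3.1.1 gives
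$$\|T_\theta(\mu)-T_\theta(\mu')\|_\infty\le m^{1+m/2}\|\eta\|_\infty\|\mu-\mu'\|_\infty .$$
Thus $T_\theta$ is a contraction of $\mathbb R_+^{\mathcal K}$, uniformly in $\theta$. It is continuous in $\theta$, and therefore so is its unique fixed point $\mu(\theta)$. Put $X(\theta)=x(\rho(\theta,\mu(\theta)))$. By (3.1.1), $X$ maps the cube into $\mathcal F^x(\epsilon,\eta)$.

We construct a continuous right inverse of $X$. For $x\in\mathcal F^x(\epsilon,\eta)$ and $p\in\mathcal P_k$, put $\Theta_p(x)=0$ if $\epsilon_k=\eta_k=0$, and otherwise
$$\Theta_p(x)=\min\Big\{1,\ \frac{c_p(x)-\lambda_k(x)}{\epsilon_k+\eta_k\lambda_k(x)}\Big\}.$$
The denominator is positive. If it were zero, then $\epsilon_k=\lambda_k(x)=0$, and a used path would have cost zero, contrary to Assumption 1.

For $\rho=\rho(\Theta(x),\lambda(x))$ we have $c_p(x)-\rho_p\ge\lambda_k(x)$, with equality for acceptable paths. Every BRUE with link flow $x$ therefore lies in $\psi(\rho)$. So $x(\rho)=x$, the vector $\lambda(x)$ is the fixed point of $T_{\Theta(x)}$, and $X(\Theta(x))=x$.

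Hence $\Theta$ is an embedding, and $\Theta\circ X$ retracts the cube onto its image. The last claim follows from Lemma 2.3.1. □

For positive additive bands, the path flows can be handled without Assumption 2. We use a proximal version of the regularization in Eikenbroek (2016, Chapter 9).

**Theorem 3.2.2 ($\mathcal F(\epsilon,0)$ contractible).** *Let Assumption 1 hold and let $\epsilon_k>0$ for all $k$. Then $\mathcal F(\epsilon,0)$ is contractible.*

*Proof.* Put $\rho_p(f)=\min\{c_p(f)-\lambda_k(f),\epsilon_k\}$ for $p\in\mathcal P_k$. Each $f\in\mathcal F(\epsilon,0)$ lies in $\psi(\rho(f))$. Let $\alpha=\min_k\epsilon_k/(4d_k)$. For $f\in\mathcal F_0$ and $0\le t<1$, define
$$H(f,t)=\arg\min_{g\in\mathcal F_0}\ z(\Gamma g)-t\rho(f)^Tg+(1-t)\alpha\|g-f\|^2 .$$
The minimizer $g$ is unique, so $H$ is continuous. Its optimality conditions say that $g\in\psi(\rho')$ with $\rho'=t\rho(f)-2(1-t)\alpha(g-f)$. Since
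$$\operatorname{osc}_k(\rho')\le t\epsilon_k+4(1-t)\alpha d_k\le\epsilon_k,$$
(3.1.1) gives $H(f,t)\in\mathcal F(\epsilon,0)$.

We claim that $H(f,1)=f$ extends $H$ continuously on $\mathcal F(\epsilon,0)$. Let $f^i\to f$ in $\mathcal F(\epsilon,0)$ and $t_i\to1$ with $t_i<1$. Pass to a subsequence along which $g^i=H(f^i,t_i)$ converges to some $g$, and put $\rho^i=\rho(f^i)$. Comparing the objective values of $g^i$ and $f^i$ yields
$$\big[z(\Gamma g^i)-z(\Gamma f^i)-(\rho^i)^T(g^i-f^i)\big]+(1-t_i)\big[(\rho^i)^T(g^i-f^i)+\alpha\|g^i-f^i\|^2\big]\le0 .$$
The first bracket is non-negative because $f^i\in\psi(\rho^i)$. So the second is non-positive, and in the limit $\alpha\|g-f\|^2\le\rho(f)^T(f-g)$.

The first bracket also tends to zero, so $g\in\psi(\rho(f))$. Then $\Gamma g=\Gamma f$, and equality of the objective values gives $\rho(f)^Tg=\rho(f)^Tf$. Hence $g=f$, which proves the claim.

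The identity of $\mathcal F(\epsilon,0)$ is thus homotopic to $H(\cdot,0)$. This map extends over the convex set $\mathcal F_0$ and is therefore null-homotopic. □

## 3.3 Synthesis

Each network has a positive threshold for $\eta$, independent of latencies and demands, below which the set of BRUE link flows is contractible. We next fix $\eta>0$ and let the network vary.

# 4 Behavior of $\mathcal F(\epsilon,\eta)$ for Fixed $\eta>0$

We now consider one commodity, with $\epsilon\ge0$ and $\eta>0$. Let $\varphi$ be a formula in conjunctive normal form on $N\ge1$ variables, in which no clause contains both a variable and its negation. Let $a\in\{0,1\}^N$ satisfy $\varphi$.

At a point $\xi\in[0,1]^N$, the literal $v$ is *true* if $\xi_v=1$, and $\neg v$ is true if $\xi_v=0$. Define
$$\operatorname{Sol}(\varphi)=\{\xi\in[0,1]^N\mid\text{every clause contains a literal that is true at }\xi\}.$$
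This is a union of faces of the cube. Its vertices are the satisfying assignments, and two of them span an edge exactly when they differ in one variable. We construct an instance whose BRUE set is homotopy equivalent to $\operatorname{Sol}(\varphi)$.

## 4.1 The Network Instance

**Jobs.** For each of the $N$ literals that are true at $a$, introduce a one-literal clause, called an *anchor*. Anchors are not part of $\varphi$. Let $r$ be the number of clauses of $\varphi$ plus $N$. Each *job* $j$ has a size $\omega_j$, a tolerance $\tau_j$ and a set of literals:

- Each variable $v$ is a job with $\omega_j=3r$, $\tau_j=4r$ and literals $v,\neg v$.
- Each clause and each anchor is a job with $\omega_j=1$, $\tau_j=r$ and the literals it contains.

**Parameters.** Let $n$ be the least positive integer with $(2^n-1)\eta>1$. For $1\le i\le n$, put
$$W_i=(2^{n-i}-1)\eta,\qquad D_i=8^{i-1}\sum_j\omega_j,\qquad D_i^0=D_i+W_i-\tfrac12 .$$
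The demand is $d=\sum_{i=1}^nD_i$. By the choice of $n$,
$$W_n=0,\qquad\eta\le W_i=2W_{i+1}+\eta\le1\quad(1\le i<n).\tag{4.1.1}$$

**Links.** We start with the following internally disjoint *direct paths* from the origin $O$ to the destination $Z$.

- The *bypass* is a single link.
- For $1\le i\le n$, *row $i$* begins with a link $s_i=(O,u_i)$ and ends with a link $t_i=(v_i,Z)$. For $i<n$, five consecutive links lead from $u_i$ to $v_i$. The second and fourth are called $e_i$ and $e_i'$, the *middle links of level $i$*. For $i=n$, a single link leads from $u_n$ to $v_n$.
- Each job $j$ has a row of three links. The second is called $g_j$ and is a *middle link of level $0$*.

For each literal $\ell$, add a node $w_\ell$ and a link $h_\ell=(w_\ell,v_1)$. Then add the following *ramps*.

- Each middle link of level $i\ge0$ gets an on-ramp from $u_{i+1}$ to its tail.
- Each middle link of level $i\ge1$ gets an off-ramp from its head to $v_{i+1}$.
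- Each $g_j$ gets an off-ramp from its head to $w_\ell$ for every literal $\ell$ of $j$. If $j$ is an anchor, $g_j$ also gets an off-ramp from its head to $v_1$, called an *escape ramp*.

The network is acyclic: order the nodes as $O$, the $u_i$, the remaining inner nodes of the rows other than the $v_i$, the $w_\ell$, the $v_i$, and $Z$.

A path contains at most one on-ramp and one off-ramp, and it meets the middle links of at most one row. A *detour* is a path with two ramps at the same middle link. A detour at level $i$ thus begins with $s_{i+1}$, ends with $t_{i+1}$ and contains exactly one middle link. An *escape* is a detour that uses an escape ramp. The only other paths with two ramps enter at $e_i$ and leave at $e_i'$.

**Latencies.** Define affine functions $\Delta_e$ as follows.

| Link $e$ | $\Delta_e(x)$ |
|---|---|
| $s_i,t_i$ with $i<n$ | $x-D_i$ |
| $s_n,t_n$ | $(x-D_n)/(2D_n)$ |
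| $e_i,e_i'$ | $W_i(x-4D_i)/(4D_i-D_i^0)$ |
| $g_j$ | $\min\{1,\eta/4\}\,(x-\omega_j)/\omega_j$ |
| $h_\ell$ | $(2+\eta)x$ |
| off-ramp from $g_j$ to $w_\ell$ | $-(2+\eta)\tau_j$ |
| all other links | $0$ |

Put
$$R=1+\sum_e\max_{0\le x\le d}|\Delta_e(x)|,\qquad C=\max\{|V|R,\ 3(2+\eta)R/\eta\},\qquad B=\epsilon+\eta C .$$
Each on-ramp has *delay* $2B/3$ and each off-ramp has delay $B/3$, except at the links $e_i'$, where these two values are interchanged. Other links have delay $0$.

Number the nodes $0,\dots,|V|-1$ in topological order. A link $e$ from node number $i$ to node number $i'$ has latency
$$l_e(x)=C\,\frac{i'-i}{|V|-1}+\operatorname{delay}(e)+\Delta_e(x).$$
All intercepts are positive and all slopes are non-negative. Writing $\Delta(p)=\sum_{e\in p}\Delta_e(x_e)$, we have
$$c_p=C+\operatorname{delay}(p)+\Delta(p),\qquad|\Delta(p)|\le R.\tag{4.1.2}$$
Denote the BRUE set of this instance by $\mathcal F$. For a flow $f$, put $\delta=C-\lambda(f)$.

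**Lemma 4.1.1 (Acceptable paths).** *At every feasible flow:*

*(i) $0\le\delta\le R$, and $-\delta$ is the minimum of $\Delta(p)$ over the direct paths.*

*(ii) Every path with at most one ramp is acceptable.*

*(iii) A path with two ramps is acceptable if and only if it is a detour and $\Delta(p)\le-(1+\eta)\delta$.*

*Proof.* The bypass costs $C$, and every path costs at least $C-R$. Since $B/3\ge(2+\eta)R$, a path with a ramp costs more than $C$. This proves (i).

The largest acceptable cost is $C+B-(1+\eta)\delta$. A path with at most one ramp costs at most $C+2B/3+R\le C+B-(1+\eta)R$, which proves (ii). A detour has delay $B$. Any other path with two ramps has delay $4B/3$ and costs more than $C+B$. This proves (iii). □

## 4.2 Decomposition of $\mathcal F$

We write $\mathcal F=U\cup L$, where
$$U=\{f\in\mathcal F\mid\text{no escape is used}\},\qquad L=\{f\in\mathcal F\mid\text{some escape is acceptable}\}.$$
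Both sets are unions of branches.

**Lemma 4.2.1 ($U$ star-shaped).** *Let $f^0$ send $D_i^0$ along row $i$ for $1\le i<n$, and the remaining demand along the bypass. Then $U$ is star-shaped with center $f^0$.*

*Proof.* The flow is feasible because $|D_i^0-D_i|\le\frac12$ and $D_n\ge n-1$. At $f^0$,
$$\Delta_{s_i}+\Delta_{t_i}=2W_i-1\quad(i\le n),\qquad\Delta_{e_i}=\Delta_{e_i'}=-W_i\quad(i<n),\qquad-1\le\Delta_{g_j}\le0 .$$
Rows $1,\dots,n$ therefore have $\Delta(p)=-1$, and $\delta=1$.

By (4.1.1), a detour at level $i\ge1$ has $\Delta(p)=2W_{i+1}-1-W_i=-(1+\eta)$. A detour through $g_j$ and $h_\ell$ has
$$\Delta(p)\le2W_1-1-(2+\eta)\tau_j\le-(1+\eta).$$
So every detour other than the escapes is acceptable at $f^0$.

Let $f\in U$. By Lemma 4.1.1, each path used by $f$ or $f^0$ is acceptable at both flows. Acceptability is a convex condition, so the segment from $f$ to $f^0$ lies in $U$. □

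Call a flow *saturated* if it uses only detours, sends $4D_i$ through each of $e_i$ and $e_i'$, and sends $\omega_j$ through each $g_j$. The next lemma is the core of the construction.

**Lemma 4.2.2 (Locking).** *Every flow in $L$ is saturated. A saturated flow lies in $L$ if and only if $x_{h_\ell}\le\tau_j$ whenever the detour through $g_j$ and $h_\ell$ is used.*

*Proof.* Let $f\in L$, and let the escape through $g_j$ be acceptable. Put $S_i=\Delta_{s_i}+\Delta_{t_i}$ and
$$M_0=\Delta_{g_j},\qquad M_i=\max\{\Delta_{e_i},\Delta_{e_i'}\}\quad(1\le i<n),\qquad M_n=0 .$$
Lemma 4.1.1(i), applied to the rows, gives
$$M_0\ge-\delta,\qquad S_i+2M_i\ge-\delta\quad(1\le i\le n).\tag{4.2.1}$$
Also $M_0\ge-\eta/4$ by the definition of $\Delta_{g_j}$. Let $\nu=\min\{\delta,\eta/4\}$.

*Step 1: propagation through the levels.* We prove by induction on $i=1,\dots,n$ that
$$M_{i-1}\ge-\nu,\qquad S_i+M_{i-1}\le-(1+\eta)\delta.\tag{4.2.2}$$
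For $i=1$, the first inequality was just shown, and the second is acceptability of the escape. Whenever (4.2.2) holds for $i$, combining it with (4.2.1) and $\nu\le\delta$ gives
$$2M_i\ge M_{i-1}+\eta\delta,\qquad S_i\le0.\tag{4.2.3}$$
In particular $M_i\ge-\nu$.

Let $i<n$, and choose $e\in\{e_i,e_i'\}$ with $\Delta_e=M_i$. The inequality $S_i\le0$ means $x_{s_i}+x_{t_i}\le2D_i$. Apart from the detour through $e$, every acceptable path through $e$ contains $s_i$ or $t_i$. If that detour were unused, we would have $x_e\le2D_i$, and so
$$M_i\le-\frac{2D_iW_i}{4D_i-D_i^0}\le-\frac{W_i}2\le-\frac\eta2<-\nu,$$
a contradiction. The detour is thus used, and hence acceptable. This gives (4.2.2) for $i+1$.

*Step 2: the feedback forces $\delta=0$.* Multiply the first inequality of (4.2.3) by $2^{i-1}$ and sum over $i$. We obtain
$$0=2^nM_n\ge M_0+(2^n-1)\eta\delta\ge\big((2^n-1)\eta-1\big)\delta .$$
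By the choice of $n$, $\delta=0$.

Now $\nu=0$, so all $M_i\ge0$. Working down from $M_n=0$ in (4.2.3) shows that all $M_i=0$. The terms $S_i$, $\Delta_{e_i}$ and $\Delta_{e_i'}$ are therefore non-positive, while their sum along row $i$ is non-negative. So they all vanish. The job rows give $\Delta_{g_j}\ge0$ for every $j$. Hence
$$x_{s_i}+x_{t_i}=2D_i,\qquad x_{e_i}=x_{e_i'}=4D_i,\qquad x_{g_j}\ge\omega_j.\tag{4.2.4}$$

*Step 3: only detours can produce these loads.* Give weight $2\cdot4^{-i}$ to each middle link of level $i$, weight $4-4^{1-i}$ to $s_i$ and $t_i$, and weight $0$ to all other links. Every detour has weight $8$. The bypass and row $n$ have weight less than $8$. Any other path with at most one ramp meets some level $i\ge0$ and has weight at most
$$(4-4^{1-i})+(4-4^{-i})+4\cdot4^{-i}=8-4^{-i}.$$

By (4.2.4), the middle links of level $i$ carry at least $D_{i+1}$ in total. The weighted sum of all link flows is therefore at least
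$$\sum_{i=0}^{n-1}\big(2(4-4^{-i})+2\cdot4^{-i}\big)D_{i+1}=8d .$$
Computed over the used paths, the same sum is at most $8d$. Equality forces $f$ to use only detours and to have $x_{g_j}=\omega_j$ for all $j$. So $f$ is saturated.

*Step 4: the characterization.* At a saturated flow, $s_i$ and $t_i$ carry $D_i$. So $\Delta_e=0$ on every link of every direct path, and $\delta=0$. All escapes and all detours at levels $i\ge1$ are then acceptable. The detour through $g_j$ and $h_\ell$ has $\Delta(p)=(2+\eta)(x_{h_\ell}-\tau_j)$. The second claim follows from Lemma 4.1.1(iii). □

We can thus view $L$ as a set of fractional assignments. Each job spreads its size over its literals, an anchor may also use its escape, and a job may use a literal only if the total load there is within its tolerance.

For $f\in L$, let $y_\ell$ be the flow that the variable job of $\ell$ sends through $h_\ell$. Then $y_v+y_{\neg v}=3r$. Define the continuous map $\pi:L\to[0,1]^N$ by
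$$\pi_v(f)=\min\{1,\max\{0,\,2-y_v/r\}\}.$$
A literal $\ell$ is true at $\pi(f)$ exactly when $y_\ell\le r$.

**Lemma 4.2.3 (Shape of $L$).** *The map $\pi$ is a homotopy equivalence from $L$ onto $\operatorname{Sol}(\varphi)$. The set $U\cap L$ is contractible and lies in $\pi^{-1}(a)$.*

*Proof.* Clauses and anchors have total size $r$, so $x_{h_\ell}\le y_\ell+r\le4r$. The tolerances of variable jobs therefore impose no restriction. A clause or anchor can use $\ell$ only if $y_\ell\le r$, and it can always do so if $y_\ell=0$. Every clause uses some literal, so $\pi(L)\subseteq\operatorname{Sol}(\varphi)$.

Fix $\xi\in\operatorname{Sol}(\varphi)$. In the polyhedron $\pi^{-1}(\xi)$, the flows of variables with $0<\xi_v<1$ are fixed. Clauses and anchors use only escapes and literals that are true at $\xi$.

For each true literal $\ell$, move $y_\ell$ linearly to $0$ and the flow on the opposite literal to $3r$, leaving all other flows unchanged. Loads increase only on literals that no clause or anchor uses. This is therefore a deformation retraction of the fiber onto its subset where $y_\ell=0$ for all true $\ell$.

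In that subset, each clause spreads freely over its true literals. Each anchor spreads freely over its escape and, if it is true, its literal. The subset is thus a nonempty product of simplices. So $\pi$ is surjective with contractible fibers, and (T1) applies.

In $U\cap L$ every anchor uses its literal, which forces $\pi(f)=a$. The same deformation retracts $U\cap L$ onto a product of simplices, and this product is nonempty because $a$ satisfies $\varphi$. □

**Proposition 4.2.1 (Shape of $\mathcal F$).** *We have $\mathcal F\simeq\operatorname{Sol}(\varphi)$. A flow $f\in L$ is joined to $f^0$ in $\mathcal F$ if and only if $\pi(f)$ is joined to $a$ in $\operatorname{Sol}(\varphi)$.*

*Proof.* By Lemmas 4.2.1 and 4.2.3 and (T3), the inclusion $L\subseteq\mathcal F$ is a homotopy equivalence. So is $\pi$, and both maps induce bijections of path components. Finally, $f^0$ is joined within $U$ to $U\cap L\subseteq\pi^{-1}(a)$. □

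## 4.3 Universality

**Theorem 4.3.1 (Every homotopy type occurs).** *For each nonempty finite simplicial complex $K$ there is a constant $m_K$ with the following property. For all $\epsilon\ge0$ and $\eta>0$, some acyclic single-commodity instance that satisfies Assumption 2 and has at most*
$$m_K+11\log_2(1+1/\eta)$$
*links satisfies*
$$\mathcal F(\epsilon,\eta)\simeq\mathcal F^x(\epsilon,\eta)\simeq K .$$
*These equivalences persist under all sufficiently small changes of the slopes, the intercepts and the band.*

*Proof.* Let $K$ have vertices $1,\dots,N$, with one variable for each. Let $\varphi$ consist of the clause $\bigvee_{v=1}^Nv$ and, for each minimal non-face $T$ of $K$, the clause $\bigvee_{v\in T}\neg v$. Then
$$\operatorname{Sol}(\varphi)=\{\xi\in[0,1]^N\mid\max_v\xi_v=1,\ \operatorname{supp}\xi\in K\}.$$
The map $\xi\mapsto\xi/\sum_v\xi_v$ is a homeomorphism onto the standard realization of $K$ (cf. Schnider and Weber, 2023, Lemma 2.1).

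Take a unit vector for $a$. Proposition 4.2.1 gives $\mathcal F\simeq K$. Lemma 2.3.2 supplies strictly increasing latencies and persistence, and Lemma 2.3.1 covers the link flows.

Each level $1\le i<n$ contributes seven row links and four ramps. The number of other links depends only on $K$. By minimality of $n$, we have $n-1\le\log_2(1+1/\eta)$. □

**Corollary 4.3.1 (Required network size).** *Fix $\epsilon\ge0$ and a nonempty finite simplicial complex $K$ that is not contractible. Let $m(\eta)$ be the least number of links in an instance satisfying Assumption 1, with band $\epsilon+\eta\lambda_k$ for each commodity, for which $\mathcal F^x(\epsilon,\eta)\simeq K$. As $\eta\to0$,*
$$(2-o(1))\,\frac{\log_2(1/\eta)}{\log_2\log_2(1/\eta)}\le m(\eta)\le(11+o(1))\log_2(1/\eta).$$

*Proof.* Theorem 3.2.1 forces $(1+m/2)\log_2m\ge\log_2(1/\eta)$, which gives the lower bound. Theorem 4.3.1 gives the upper bound. □

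## 4.4 Synthesis

Once the band has a multiplicative part, the BRUE set can have any finite number of components and holes of any dimension. Halving $\eta$ costs our construction at most eleven extra links.

# 5 Steering to the Best-Case BRUE

## 5.1 Complexity of Steering

Fix rational $\epsilon,\eta\ge0$, common to all commodities.

**Definition 5.1.1 (Steering problem).** *The input is an instance with rational data that satisfies Assumption 2, the list of its paths, and a rational flow $f\in\mathcal F(\epsilon,\eta)$. The question is whether a continuous curve in $\mathcal F(\epsilon,\eta)$ joins $f$ to a Best-case BRUE.*

**Theorem 5.1.1 (Steering dichotomy).** *If $\eta=0$, the answer is always yes. If $\eta>0$, the steering problem is PSPACE-complete, even for acyclic single-commodity networks. The same statements hold with a PRUE as the target.*

*Proof.* For $\eta=0$, the BRUE set is contractible by Theorem 3.2.1, and hence path-connected.

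*Membership.* The least total travel time on a branch is the value of a convex quadratic program, which can be computed exactly in polynomial time (Kozlov et al., 1979). Running through all branches gives the Best-case value in polynomial space.

Start in a branch that contains $f$, and repeatedly guess a branch that meets the current one. Each intersection is checked by linear programming. Accept when the current branch attains the Best-case value. This takes nondeterministic polynomial space, which equals PSPACE (Savitch, 1970).

The PRUE flows form a convex subset of $\mathcal F(\epsilon,\eta)$. For that target, compute one PRUE by quadratic programming and accept when the current branch contains it.

*Hardness.* The following problem is PSPACE-complete (Gopalan et al., 2009, Theorem 2.9 and Section 3.3). Given a 3-CNF formula $\varphi$ and satisfying assignments $a$ and $b$, decide whether they are joined by a sequence of satisfying assignments that changes one variable at a time. After tautological clauses are deleted, this asks whether $a$ and $b$ lie in one component of $\operatorname{Sol}(\varphi)$.

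Build the instance of Section 4.1 for $(\varphi,a)$. It has polynomially many links and paths, and its data have polynomial length. Define a saturated flow $f^b$ as follows. Each variable job uses its literal that is false at $b$, each clause uses one literal that is true at $b$, and each anchor uses its escape. Then $f^b\in L$ and $\pi(f^b)=b$.

Let $Q$ be the polytope of flows that send at most $d/2$ along detours. Apply Lemma 2.3.2 to obtain an instance that satisfies Assumption 2, with BRUE set $\mathcal F'$. By that lemma and Proposition 4.2.1, $f^b$ is joined to $f^0$ in $\mathcal F'$ if and only if $b$ is joined to $a$. It remains to show that every Best-case BRUE and every PRUE of the new instance is joined to $f^0$.

These flows lie in $Q$. By (4.1.2), a flow outside $Q$ has average travel time above $C+B/2-R\ge C+2$, whereas that of $f^0$ is at most $C+1$. A PRUE uses no detour, since detours cost more than the bypass.

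Finally, let $f\in\mathcal F'_P\cap Q$ for some $P$. By Lemma 2.3.2(i) there is a flow $g\in\mathcal F_P\cap Q$. It is not saturated, so $g\in U$ by Lemma 4.2.2. The segment from $f$ to $g$ lies in $\mathcal F'_P$, and the segment from $g$ to $f^0$ lies in $U\subseteq\mathcal F'$. □

## 5.2 Synthesis

With a multiplicative band, an acceptable traffic state may be cut off from every Best-case BRUE and every PRUE. Recognizing such states is PSPACE-complete, even under affine latencies.

# 6 Conclusions

We asked how the type of indifference band affects the shape of the BRUE set.

- *(Additive and nearly additive bands.)* Under Assumption 1, the BRUE link flows form a contractible set whenever $\eta<m^{-1-m/2}$.
- *(Multiplicative bands.)* For each $\eta>0$, affine single-commodity instances realize the homotopy type of every nonempty finite simplicial complex. No other types occur under affine latencies, because the BRUE set is then a nonempty compact polyhedron.
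- *(Traffic management.)* Under affine latencies, gradual steering is always possible for additive bands. For a fixed rational band with $\eta>0$ and listed paths, deciding whether it is possible is PSPACE-complete.

## 6.1 Discussion

Theorems 4.3.1 and 5.1.1 concern specially designed networks. The homotopy types survive small changes of the data, but the admissible changes may be tiny, and we make no claim about how often they occur in real road networks. Our notion of steering requires acceptability along the entire curve. It does not model the measures by which an authority would move the traffic.

## 6.2 Future Research

The bounds in Corollary 4.3.1 differ by a factor of order $\log\log(1/\eta)$, and we do not know which is closer to the truth. A second topic is the least temporary widening of the band that frees a given BRUE. This quantity would measure how strong an intervention must be when gradual steering fails.

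# Bibliography

Balkenborg, D., Vermeulen, D. (2014). Universality of Nash components. *Games and Economic Behavior*, 86:67–76.

Basu, S., Yang, G., Lianeas, T., Nikolova, E., Chen, Y. (2017). Reconciling selfish routing with social good. arXiv:1707.00208.

Björner, A. (1995). Topological methods. In *Handbook of Combinatorics*, pages 1819–1872. Elsevier.

Cheng, Y., Jiang, T. (2026). How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234.

Christodoulou, G., Koutsoupias, E., Spirakis, P. G. (2011). On the performance of approximate equilibria in congestion games. *Algorithmica*, 61(1):116–140.

Datta, R. S. (2003). Universality of Nash equilibria. *Mathematics of Operations Research*, 28(3):424–432.

Di, X., Liu, H. X., Ban, X., Yu, J. W. (2015). On the stability of a boundedly rational day-to-day dynamic. *Networks and Spatial Economics*, 15(3):537–557.

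Di, X., Liu, H. X., Pang, J. S., Ban, X. (2013). Boundedly rational user equilibria (BRUE): Mathematical formulation and solution sets. *Transportation Research Part B*, 57:300–313.

Eikenbroek, O. A. L. (2016). *The Boundedly Rational User Equilibrium: A Parametric Optimization Approach*. Master's thesis, University of Twente.

Gopalan, P., Kolaitis, P. G., Maneva, E., Papadimitriou, C. H. (2009). The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM Journal on Computing*, 38(6):2330–2355. Numbering as in arXiv:cs/0609072.

Han, K., Szeto, W. Y., Friesz, T. L. (2015). Formulation, existence, and computation of boundedly rational dynamic user equilibrium with fixed or endogenous user tolerance. *Transportation Research Part B*, 79:16–49.

Hatcher, A. (2002). *Algebraic Topology*. Cambridge University Press.

Kleer, P., Schäfer, G. (2017). Path deviations outperform approximate stability in heterogeneous congestion games. arXiv:1707.01278.

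Kozlov, M. K., Tarasov, S. P., Khachiyan, L. G. (1979). Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 20:1108–1111.

Lin, H., Roughgarden, T., Tardos, É., Walkover, A. (2011). Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM Journal on Discrete Mathematics*, 25(4):1667–1686.

Lou, Y., Yin, Y., Lawphongpanich, S. (2010). Robust congestion pricing under boundedly rational user equilibrium. *Transportation Research Part B*, 44(1):15–28.

Mahmassani, H. S., Chang, G.-L. (1987). On boundedly rational user equilibrium in transportation systems. *Transportation Science*, 21(2):89–99.

Roughgarden, T., Tardos, É. (2002). How bad is selfish routing? *Journal of the ACM*, 49(2):236–259.

Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192.

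Schnider, P., Weber, S. (2023). A topological version of Schaefer's dichotomy theorem. arXiv:2307.03446.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Smale, S. (1957). A Vietoris mapping theorem for homotopy. *Proceedings of the American Mathematical Society*, 8(3):604–610.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193.
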